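# Answering Graph Pattern Queries in Probabilistic Knowledge Graphs at Deterministic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A link predictor turns an incomplete knowledge graph into a probabilistic one, and the natural score of a query answer is then its probability. This probability is #P-hard to compute. Fast surrogates, such as dissociations, can be wrong by large factors, while sampling methods with relative error guarantees can be polynomially slower than ordinary query evaluation. We show that this slowdown is unnecessary. For every self-join-free pattern query, cyclic or not, the probabilities of all answers can be approximated within a factor $1\pm\varepsilon$ from the ordinary answers on polylogarithmically many random subgraphs. For tree-like queries this takes near-linear time. We then classify all unions of conjunctive queries: approximating the probabilities of a query has exactly the same time exponent as deterministically evaluating a finite set of patterns derived from it. No complexity assumption is used. One consequence is that unraveling a cyclic self-join-free query into a sufficiently deep tree never lowers this exponent.

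## 1 Introduction

Most knowledge graphs are incomplete, so the interesting answers to a query often depend on edges that have only been predicted. Neuro-symbolic processors score such answers by passing vectors of likelihoods up a tree-like query. Cucumides et al. (2023) extend this approach to cyclic queries by *unraveling* them into trees. Their guarantees concern sets of answers on ordinary graphs, and do not cover the scores.

The standard meaning of a score is given by the *possible world semantics*: keep each edge independently with its predicted probability, and ask how likely an entity is to be an answer. Computing this is #P-hard already for a path with three edges (Dalvi and Suciu, 2007). The probabilistic baseline of Cucumides et al. therefore uses *dissociations* (Gatterbauer and Suciu, 2015). These are fast, but can be far from the truth (Example 2.1).

Ranking unlikely answers requires *relative* error, and both classical ways of obtaining it are expensive. Sampling possible worlds needs about $1/P$ samples just to see an answer of probability $P$. The algorithm of Karp, Luby and Madras (1989) avoids this, but works on the list of all matches of the query. On a graph with $m$ edges, a path query with $k$ edges can have order $m^{\lceil (k+1)/2\rceil}$ matches, although its answers can be found in time $O(m)$.

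Our main result is that **approximate probabilistic query answering costs only polylogarithmically more than deterministic query answering**, once the right deterministic queries are identified. Here the query and the error are fixed, and probabilities have polylogarithmically many bits. The **contributions** are as follows.

**(1)** For self-join-free queries, we give an estimator that combines, with signs, the answers of the query on random subgraphs. The subgraphs are drawn in advance and serve all answers at once. Any evaluation algorithm can be plugged in, including a bottom-up pass or a worst-case optimal join. With two or more uncertain relations, the dependence on $\varepsilon$ is optimal among black-box methods, up to logarithmic factors.

**(2)** For every union of conjunctive queries, we identify finitely many *prime patterns*. Evaluating their self-join-free versions is both sufficient and necessary for approximating the probabilities of the query.

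**(3)** We apply this classification to unravelings. As edge probabilities decrease, a deep unraveling becomes exact. It is also at least as hard to approximate as the cyclic query it came from.

## 2 Preliminaries

**Knowledge graphs.** A knowledge graph $\mathcal G$ is a set of $m\ge2$ facts $R(a,b)$. Theorems 3.1 and 3.2 allow facts of any fixed arity. A *probabilistic knowledge graph* $(\mathcal G,\omega)$ gives each fact $e$ a rational probability $\omega(e)\in(0,1]$. The least of these is $\omega_{\min}$. A relation may be declared *certain*, in which case all its facts have probability 1. The random *world* $\mathcal W\subseteq\mathcal G$ contains each fact $e$ independently with probability $\omega(e)$.

**Graph pattern queries.** A *pattern*, or conjunctive query, consists of a nonempty finite set of atoms over variables and constants, and a tuple of terms called its *head*. Every head variable occurs in an atom. A *query* is a finite union of patterns, its *disjuncts*.

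A pattern is *self-join-free* if no relation name occurs twice. The *split* $r^\circ$ of a pattern $r$ is the self-join-free pattern obtained by giving each atom its own relation name. A pattern with binary atoms and a single head variable is *tree-like* if its atoms form a tree, ignoring directions, with each occurrence of a constant treated as a separate leaf.

A *homomorphism* between patterns fixes constants, and maps atoms to atoms and head to head. It is *atom-injective* if distinct atoms have distinct images. It is an *isomorphism* if it is a bijective renaming of the variables that maps one set of atoms onto the other.

**Query answering.** A *match* of a pattern in $\mathcal G$ maps variables to entities so that every atom becomes a fact. The image of the head is an *answer*, and $q(\mathcal G)$ is the set of answers of the disjuncts of $q$. We write $r\subseteq q$ if $r(\mathcal G)\subseteq q(\mathcal G)$ for all $\mathcal G$. For a pattern $r$, this holds exactly when some disjunct of $q$ has a homomorphism to $r$ (Sagiv and Yannakakis, 1980). Put
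$$\mathbb P_q(a)=\Pr[a\in q(\mathcal W)].$$
An *$\varepsilon$-approximation* is a vector $z$, given by its nonzero entries, with $|z(a)-\mathbb P_q(a)|\le\varepsilon\,\mathbb P_q(a)$ for **every** $a$.

Queries are fixed. We take an error $\varepsilon\in(0,1/2]$ and a failure probability $\delta\in(0,1/2]$, and set
$$\lambda=\log_2\frac{2}{\varepsilon\,\omega_{\min}}.$$
The notation $\tilde O$ hides factors polynomial in $\log(m/\varepsilon\delta)$ and in the bit length of a probability.

**Example 2.1.** Let $q(x)\leftarrow R(c,y)\wedge S(y,z)\wedge T(z,x)$, with $c$ a constant. Give the facts $R(c,y_0)$ and $T(z_0,a)$ probability $1/n$. For $1\le i\le n$, add $S(y_0,z_i)$, $T(z_i,a)$, $R(c,y_i)$ and $S(y_i,z_0)$ with probability 1. Then $\mathbb P_q(a)\le 2/n$. The two minimal dissociations propagate scores along the path in its two directions. Each treats $n$ uses of one uncertain fact as independent, so both give $a$ a score above $1-1/e$. ◇

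## 3 Query approximation by doubling

We describe the estimator first for self-join-free patterns, and then for general queries.

### 3.1 Processing self-join-free queries

Let $X$ be a random set. A *level-$j$ sample* of $X$ is the union of $2^j$ independent copies of $X$. If $X$ is a relation of the random world, such a sample can be drawn in one pass: keep each fact $e$ with probability $1-(1-\omega(e))^{2^j}$. High levels make rare answers visible. The task is to recover their probabilities at level 0.

**Example 3.1.** Let $q(x)\leftarrow R(y,x)$, and let $u_j$ be the probability that $a$ is an answer on a level-$j$ sample. Then $u_{j+1}=2u_j-u_j^2$, so
$$u_0=\sum_{j\ge0}2^{-j-1}u_j^2 .$$
Draw two independent level-$j$ samples $A,A'$, and let $f(A)$ indicate that $a\in q(A)$. Then
$$f(A)+f(A')-f(A\cup A')=f(A)f(A')$$
has mean and second moment $u_j^2$. Since $u_j\le2^ju_0$, weighting it by $2^{-j-1}$ gives a variance below $u_0^2$, however small $u_0$ is. ◇

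With several atoms, the product on the right is no longer a single evaluation of the query. The expression on the left is linear, however, so it can be applied in every relation at once. This is Algorithm 1. We write $q(A_1,\dots,A_k)$ for the answers when the uncertain relations are replaced by $A_1,\dots,A_k$ and the certain ones are kept. For a vector $j$ of levels, $|j|$ is the sum of its entries.

> **Algorithm 1** Doubling estimator
>
> **Require:** A self-join-free pattern $q$ with uncertain relations $R_1,\dots,R_k$, and integers $J,n$.
>
> 1. Set $z\leftarrow0$.
> 2. For each $j\in\{0,\dots,J-1\}^k$, repeat $n$ times:
>    - For each $i$, draw independent level-$j_i$ samples $A_i^0,A_i^1$ of $R_i$, and put $A_i^2=A_i^0\cup A_i^1$.
>    - For each $\beta\in\{0,1,2\}^k$ and each $a\in q(A_1^{\beta_1},\dots,A_k^{\beta_k})$, add $(-1)^{\#\{i:\beta_i=2\}}\,2^{-|j|-k}/n$ to $z(a)$.
> 3. Return $z$.

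To raise the success probability, we take the entrywise median of independent runs.

### 3.2 Processing general queries

With self-joins, one uncertain fact can serve several atoms. Matches that reuse facts may then carry most of the probability.

**Example 3.2.** Consider the path
$$q(x)\leftarrow R(x,y)\wedge S(y,z)\wedge T(z,x')\wedge R(x',y'),$$
and give every fact a tiny probability $\theta$. A match with four distinct facts has probability $\theta^4$. A match that uses one $R$-fact twice has probability $\theta^3$, and is a triangle. So approximating the probabilities of this tree-like query requires finding triangles. ◇

The following definition isolates the shapes that matter.

**Definition 3.1.** A pattern $r$ is *prime for $q$* if $r\subseteq q$, and every atom-injective homomorphism to $r$ from a pattern $r'\subseteq q$ is an isomorphism.

Up to isomorphism, every query has finitely many primes, and the only prime of a self-join-free pattern is the pattern itself (Lemma B.1). The primes in Example 3.2 are the path and the triangle.

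To process a general query, we write the world as a union of $O(1/\varepsilon)$ independent thin *layers*. With probability $1-O(\varepsilon)$, the distinct facts of a match can be taken from distinct layers. We then apply the doubling estimator to a few layers at a time, evaluating splits of primes on them.

### 3.3 Theoretical guarantees

The proofs are in Appendices A to C. Below, $T(m)\ge m$ is a nondecreasing bound on the time needed to list all answers on an ordinary graph with $m$ facts.

**Theorem 3.1.** *Let $q$ be a self-join-free pattern with $k\ge1$ uncertain relations, and let $\kappa=\max(2,k)$. With suitable parameters, the median of independent runs of Algorithm 1 satisfies:*

- **(Accuracy)** *It is an $\varepsilon$-approximation with probability at least $1-\delta$.*
- **(Cost)** *It evaluates $q$ on $O(\varepsilon^{-\kappa}\lambda^{k\kappa}\log(m/\delta))$ subgraphs of $\mathcal G$, all drawn in advance. If $q$ can be evaluated in time $T(m)$, the total time is $\tilde O(\varepsilon^{-\kappa}\,T(m))$.*

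For general queries, the reduction has a converse.

**Theorem 3.2.** *Let $q$ be any query whose disjuncts have at most $k$ atoms.*

- **(Sufficiency)** *With probability at least $1-\delta$, an $\varepsilon$-approximation can be computed from $O\big((\lambda/\varepsilon)^{O(k^2)}\log(m/\delta)\big)$ evaluations of splits of primes of $q$. Their inputs are drawn in advance and have at most $km$ facts. If these splits can be evaluated in time $T(m)$, the total time is $\tilde O(\varepsilon^{-O(k^2)}\,T(km))$.*
- **(Necessity)** *For every prime $r$ of $q$, evaluating $r^\circ$ on $m$ facts reduces to computing one $\tfrac12$-approximation for $q$, on at most $m$ facts with $O(\log m)$-bit probabilities. The reduction takes time near-linear in $m$ and in the size of that approximation.*

Let $\mathsf{eval}(r)$ be the infimum of the $c\ge1$ for which a bounded-error algorithm evaluates $r$ on ordinary graphs in time $O(m^c)$. Let $\mathsf{prob}(q)$ be the corresponding infimum for $\varepsilon$-approximation, for every fixed $\varepsilon$ and with $O(\log m)$-bit probabilities. A bounded-error evaluator can be amplified by repetition, so Theorem 3.2 gives
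$$\boxed{\ \mathsf{prob}(q)=\max_{r\text{ prime for }q}\mathsf{eval}(r^\circ).\ }\tag{1}$$
In particular, $\mathsf{prob}(q)=\mathsf{eval}(q)$ for every self-join-free pattern $q$.

One might expect $\varepsilon^{-2}$ evaluations to suffice, but they do not. A *black-box scheme* knows a bound on $m$, and sees the uncertain facts only as identifiers with relation names and probabilities. It may choose subsets of them, adaptively, and obtain the answers of $q$ on each subset together with the certain facts. Algorithm 1 is such a scheme.

**Proposition 3.3 (Optimality).** *For each $k\ge1$ there is a self-join-free tree-like pattern with $k$ uncertain relations and the following property. Let $t\ge1$ and $\varepsilon\le1/(8k2^k)$. Every black-box scheme that returns an $\varepsilon$-approximation with probability at least $2/3$ needs $\Omega((t/\varepsilon)^k)$ evaluations in the worst case, even when $\omega_{\min}\ge\varepsilon4^{-t}$ and $m\le(t/\varepsilon)^{O(k)}$.*

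For $k\ge2$, the factor $\varepsilon^{-k}$ in Theorem 3.1 is therefore optimal up to logarithms. A factor $\lambda^k$ is also unavoidable.

## 4 Consequences

We use these results to address three questions.

**Q1:** What does it cost to score the answers of a tree-like query?
**Q2:** What does it cost for a cyclic query?
**Q3:** How do unravelings behave under the possible world semantics?

**Q1 - Tree-like queries.** One bottom-up pass evaluates a tree-like pattern in near-linear time (Yannakakis, 1981). Hence, for fixed $\varepsilon$, *every self-join-free tree-like pattern has an $\varepsilon$-approximation algorithm running in time $\tilde O(m)$*, whether or not its leaves are anchored. By Theorem 3.2, the same holds for every query whose primes are tree-like. This includes all unions of self-join-free tree-like patterns.

**Q2 - Cyclic queries.** Every deterministic join algorithm now yields a probabilistic one. Table 1 compares the resulting times with the number of matches, which is the size of the input to the Karp–Luby–Madras algorithm.

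*Table 1: Self-join-free patterns with one head variable, for fixed $\varepsilon$. Here $\rho^*$ is the fractional edge cover number and $\mathrm{subw}$ is the submodular width.*

| Pattern | Matches (worst case) | Time here | Evaluator used |
|---|---|---|---|
| path with $k$ edges | $m^{\lceil(k+1)/2\rceil}$ | $\tilde O(m)$ | Yannakakis (1981) |
| triangle | $m^{3/2}$ | $\tilde O(m^{1.41})$ | Alon et al. (1997) |
| four-cycle | $m^2$ | $\tilde O(m^{3/2})$ | Abo Khamis et al. (2017) |
| arbitrary | $m^{\rho^*}$ | $\tilde O(m^{\mathrm{subw}})$ | Abo Khamis et al. (2017) |

**Q3 - Depth.** The unraveling $\mathsf{Unr}_d(q)$ is the tree of walks in $q$ that start at the head variable, have length at most $d$, and never use an edge twice in a row. Each step is a copy of the edge it traverses. Cucumides et al. prove $q\subseteq\mathsf{Unr}_d(q)$, so unraveling can only increase probabilities. The next result is proved in Appendix D.

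**Proposition 4.1.** *Let $q(x)$ be a connected self-join-free pattern with binary atoms, no constants, no loops, and at most $d$ variables.*

- **(Exactness in the limit)** *Fix $(\mathcal G,\omega)$ and $a\in q(\mathcal G)$, and multiply all probabilities by $\theta$. Then $\mathbb P_{\mathsf{Unr}_d(q)}(a)/\mathbb P_q(a)\to1$ as $\theta\to0$.*
- **(No saving)** *The pattern $q$ is prime for $\mathsf{Unr}_d(q)$. Hence $\mathsf{prob}(\mathsf{Unr}_d(q))\ge\mathsf{prob}(q)$.*
- **(Growth)** *If $q$ has more atoms than variables, then for every $N$ and all large $d$, some prime of $\mathsf{Unr}_d(q)$ has the $N\times N$ grid as a minor.*

Self-join-free patterns with large grid minors encode clique detection (Grohe et al., 2001). In the last case, the exponents $\mathsf{prob}(\mathsf{Unr}_d(q))$ are therefore unbounded, unless cliques of every fixed size can be detected in randomized polynomial time with one common exponent. To obtain probabilities for a cyclic query, it is thus better to work with the query itself.

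## 5 Related work

**Probabilistic query evaluation.** Dalvi and Suciu (2007) classify exact evaluation. Dissociations give one-sided bounds without a constant approximation ratio. For self-join-free queries of bounded hypertree width, van Bremen and Meel (2023) give an approximation scheme that is polynomial in both the query and the data. Its dependence on the query is better than ours, but it is not near-linear in the data. Amarilli, van Bremen and Meel (2024) show that self-joins can obstruct such combined schemes. We know of no earlier result that matches the exponent of deterministic evaluation for all self-join-free patterns.

**Approximate counting from decision.** The closest earlier theorem is due to Dell, Lapinskas and Meeks (2022). They approximately count the edges of a $k$-uniform hypergraph using polylogarithmically many adaptive calls to a colourful decision oracle, with dependence $\varepsilon^{-2}$. Addanki, McGregor and Musco (2022) give a non-adaptive algorithm for $k=2$. Counting is the limit of our problem in which all probabilities are equal and tend to zero. Away from this limit, overlaps between matches determine the result. Non-adaptivity is what lets us serve all answers with the same evaluations.

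**The techniques.** Sampling at geometric rates is classical (Flajolet and Martin, 1985). Our telescoping sum is a form of antithetic multilevel Monte Carlo (see Giles, 2015). The main new step is Lemma A.3, which bounds the probability that its mixed differences are nonzero. The layers combine sprinkling from random graph theory with colour coding (Alon et al., 1995). Primes play a role like that of quotients in subgraph counting (Curticapean et al., 2017). Tagging entities with variables, as in Appendix B, is a standard device (Grohe, 2007).

## 6 Conclusions

The possible world semantics can be approximated, with relative error and for all answers, at the exponent of ordinary evaluation of the prime patterns. Equation (1) is unconditional. It is unaffected by the refutation of fine-grained hypotheses (Alman and Vassilevska Williams, 2026), and it transfers any future improvement in join algorithms.

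The constants and logarithmic powers in our analysis are large, and we make no claim about practical running times. For $k\ge2$, the best power of $\lambda$ in Theorem 3.1 lies between $k$ and $k^2$, and remains open. Negated subqueries are not covered.

## A Details of Theorem 3.1

We analyze a more general estimator, which also serves for Theorem 3.2. Two published inequalities are used.

- **Finner (1992).** Let each of the events $E_1,\dots,E_s$ be determined by a subset of a family of independent random variables. If every variable belongs to at most $t$ of these subsets, then $\Pr[\bigcap_iE_i]\le\prod_i\Pr[E_i]^{1/t}$.
- **von Bahr and Esseen (1965).** If the variables $\xi_i$ are independent with mean zero, and $1\le\rho\le2$, then $\mathbb E|\sum_i\xi_i|^\rho\le2\sum_i\mathbb E|\xi_i|^\rho$.

**The setting.** Let $X_1,\dots,X_C$ be independent random subsets of finite sets $U_1,\dots,U_C$. Let $\mathcal I$ be a nonempty, linearly ordered family of nonempty subsets of $[C]$, each of size at most $k$. For each $I\in\mathcal I$, fix a set $H_I\subseteq\prod_{c\in I}U_c$. Given sets $A=(A_1,\dots,A_C)$, the *test* $H_I[A]$ is 1 if $H_I$ meets $\prod_{c\in I}A_c$, and 0 otherwise. We want to estimate
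$$P=\Pr\big[H_I[X]=1\text{ for some }I\in\mathcal I\big].$$
Put
$$F_I(A)=H_I[A]\prod_{I'<I}(1-H_{I'}[A]),\qquad\text{so that}\qquad P=\sum_I\mathbb E\,F_I(X).$$

The *simple case* is $C=k$ and $\mathcal I=\{[k]\}$. Set $\kappa=\max(2,k)$ in the simple case, and $\kappa=k+1$ otherwise. Let $\rho=\kappa/(\kappa-1)\in(1,2]$.

**The estimator.** Fix $I\in\mathcal I$ and $j\in\{0,\dots,J-1\}^I$. Draw the following *samples* independently:

- for $c\in I$, two level-$j_c$ samples $A_c^0,A_c^1$ of $X_c$;
- for $c\notin I$, one copy $A_c$ of $X_c$.

For $c\in I$, let $\Delta_c$ act on the $c$-th argument of a function by
$$\Delta_cF=F(A_c^0)+F(A_c^1)-F(A_c^0\cup A_c^1).$$
These operators commute. Fix the arguments $c\notin I$ to $A_c$, and define
$$Y_{I,j}=\Big(\prod_{c\in I}\Delta_c\Big)F_I,\qquad w_j=\prod_{c\in I}2^{-j_c-1}.$$
The variable $Y_{I,j}$ is a signed sum of $3^{|I|}$ values of $F_I$, so $|Y_{I,j}|\le3^k$. Finally, let
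$$Z=\frac1n\sum_{I}\sum_j\sum_{i=1}^n w_jY_{I,j}^{(i)},$$
where all the copies $Y^{(i)}_{I,j}$ are independent. Computing $Z$ takes at most $3^kn|\mathcal I|^2J^k$ tests. The sets on which they are run do not depend on the $H_I$.

**Proposition A.1.** *Let $0<p_0\le1$, and suppose that $P=0$ or $P\ge p_0$. Take*
$$J=\Big\lceil\log_2\frac{2^{k+1}|\mathcal I|}{\varepsilon p_0}\Big\rceil,\qquad K=4^{k\kappa}|\mathcal I|^2,\qquad n=\Big\lceil\big(128\cdot9^kK|\mathcal I|J^k\big)^{\kappa-1}\varepsilon^{-\kappa}\Big\rceil .$$
*Then $|Z-P|\le\varepsilon P$ with probability at least $3/4$.*

The proof rests on two lemmas.

**Lemma A.2.** $|\mathbb EZ-P|\le|\mathcal I|\,2^{k-J}$.

*Proof.* Fix $I$. Let $g(j)\in[0,1]$ be the mean of $F_I$ when each argument $c\in I$ is an independent level-$j_c$ sample and the other arguments have level 0. Let $S_c$ be the shift that increases $j_c$ by one. The set $A_c^0\cup A_c^1$ is a level-$(j_c+1)$ sample, so
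$$\mathbb EY_{I,j}=\Big(\prod_{c\in I}(2-S_c)\,g\Big)(j).$$
In each coordinate the weighted sum telescopes:
$$\sum_{i=0}^{J-1}2^{-i-1}(2-S_c)S_c^i=1-2^{-J}S_c^J.$$
Hence
$$\sum_jw_j\,\mathbb EY_{I,j}=\Big(\prod_{c\in I}(1-2^{-J}S_c^J)\,g\Big)(0).$$
The leading term is $g(0)=\mathbb EF_I(X)$. There are fewer than $2^k$ other terms, each of absolute value at most $2^{-J}$. Summing over $I$ gives the claim. □

The probability that a test at levels $j$ succeeds is bounded by a multiple of $2^{|j|}P$. The next lemma shows that cancellation improves this to a power greater than one.

**Lemma A.3.** $\Pr[Y_{I,j}\ne0]\le K\,(2^{|j|}P)^\rho$.

*Proof.* Write $\mu=2^{|j|}P$. A *corner* is a pair $(I',\beta)$ with $I'\in\mathcal I$ and $\beta\in\{0,1\}^{I\cap I'}$. It *reads* the samples $A_c^{\beta_c}$ for $c\in I\cap I'$, and the samples $A_c$ for $c\in I'\setminus I$. It is *true* if $H_{I'}$ meets the product of the samples it reads. There are at most $2^k|\mathcal I|$ corners.

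*Step 1: each corner is true with probability at most $\mu$.* Every sample is a union of copies of some $X_c$. A tuple in the product of the samples lies in a product formed by choosing one copy from each. There are at most $2^{|j|}$ such choices. Each meets $H_{I'}$ with probability $\Pr[H_{I'}[X]=1]\le P$.

*Step 2: if $Y_{I,j}\ne0$, then some corner $(I,\beta)$ is true, and for each $c\in I$ some true corner does not read $A_c^{\beta_c}$.* Consider one of the $3^{|I|}$ evaluations of $F_I$. For each $c\in I$, it uses one or both of the samples $A_c^0,A_c^1$. Products distribute over unions. So the test $H_{I'}$ succeeds in this evaluation exactly when some true corner $(I',\beta')$ reads only samples that are in use.

If $Y_{I,j}\ne0$, then some value of $F_I$ is nonzero, so some corner $(I,\beta)$ is true. Fix $c\in I$, and suppose that every true corner reads $A_c^{\beta_c}$. Fix any choice for the other arguments.

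- If argument $c$ is $A_c^{1-\beta_c}$, all tests fail, and $F_I=0$.
- If argument $c$ is $A_c^{\beta_c}$ or $A_c^0\cup A_c^1$, the same tests succeed, and $F_I$ takes the same value.

Thus $\Delta_cF_I=0$ for every choice of the other arguments. This gives $Y_{I,j}=0$, a contradiction.

*Step 3: the general case.* Let $\ell=|I|$, and fix $\beta\in\{0,1\}^I$. Let $E$ be the event that $(I,\beta)$ is true. For $c\in I$, let $E_c$ be the event that some corner not reading $A_c^{\beta_c}$ is true. By Step 1, each of these $\ell+1$ events has probability at most
$$\nu=\min(1,2^k|\mathcal I|\mu).$$
Every sample affects at most $\ell$ of them. Indeed, $A_c^{\beta_c}$ does not affect $E_c$, and the remaining samples do not affect $E$. By Finner's inequality, the intersection of the events has probability at most $\nu^{(\ell+1)/\ell}\le\nu^\rho$. Step 2 and a union bound over $\beta$ give
$$\Pr[Y_{I,j}\ne0]\le2^k(2^k|\mathcal I|\mu)^\rho\le K\mu^\rho .$$

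*Step 4: the simple case.* Here the corners are the points of $\{0,1\}^k$. By Step 2, if $Y_{I,j}\neq0$, the true corners take both values in every coordinate. Let $D$ be a minimal set of true corners with this property, and let $s=|D|\ge2$.

By minimality, every member of $D$ has a coordinate in which it differs from all other members. If $s\ge3$, distinct members have distinct such coordinates, so $s\le k$. In all cases $s\le\kappa$.

Now fix a set $D$ of $s\le\kappa$ corners taking both values in every coordinate. Each sample is read by at most $s-1$ of them. By Finner's inequality, they are all true with probability at most $\min(1,\mu)^{s/(s-1)}\le\mu^\rho$. There are at most $2^{k\kappa}\le K$ such sets. □

**Proof of Proposition A.1.** If $P=0$, then $Z=0$ almost surely, by Lemma A.3. Suppose $P\ge p_0$. Lemma A.2 gives $|\mathbb EZ-P|\le\varepsilon P/2$. Since $w_j2^{|j|}\le1$, Lemma A.3 gives
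$$\mathbb E|w_jY_{I,j}|^\rho\le9^kKP^\rho .$$
Centering a variable multiplies its $\rho$-th absolute moment by at most $2^\rho\le4$. The sum defining $Z$ has at most $n|\mathcal I|J^k$ independent terms. By the von Bahr–Esseen inequality,
$$\mathbb E|Z-\mathbb EZ|^\rho\le8\cdot9^kK|\mathcal I|J^k\,n^{1-\rho}P^\rho .$$
Markov's inequality now yields
$$\Pr\big[|Z-\mathbb EZ|>\varepsilon P/2\big]\le32\cdot9^kK|\mathcal I|J^k\,\varepsilon^{-\rho}n^{1-\rho}.$$
As $\rho-1=1/(\kappa-1)$, the choice of $n$ makes this at most $1/4$. □

**Proof of Theorem 3.1.**

▷ *Accuracy.* Let $U_i$ be the set of $R_i$-facts of $\mathcal G$, and let $X_i=\mathcal W\cap U_i$. These sets are independent because $q$ is self-join-free. For a tuple $a$, let $H_{[k]}$ consist of the tuples of uncertain facts used by matches with answer $a$. We are in the simple case, with $P=\mathbb P_q(a)$ and $p_0=\omega_{\min}^k$. The entry $z(a)$ computed by Algorithm 1 is exactly $Z$.

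Tuples outside $q(\mathcal G)$ never appear, and receive the value 0. The set $q(\mathcal G)$ has size $m^{O(1)}$. By Hoeffding's inequality and a union bound, the median of $O(\log(m/\delta))$ runs is accurate on all of it with probability at least $1-\delta/2$.

▷ *Cost.* We have $J=O(\lambda)$, so one run makes $3^knJ^k=O(\varepsilon^{-\kappa}\lambda^{k\kappa})$ evaluations. Each evaluation performs the same test for all $a$ at once. Updating $z$ takes time near-linear in the size of its output.

Drawing a sample takes at most $m$ coin flips. If $M$ coins are flipped in total, we compute each bias within $\delta/(2M)$, in time $\tilde O(1)$. This changes the distribution of the whole execution by at most $\delta/2$ in total variation. □

## B Details of Theorem 3.2

**Lemma B.1.** *Let the disjuncts of $q$ have at most $k$ atoms.*

1. *Every prime has at most $k$ atoms, and there are finitely many primes up to isomorphism.*
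2. *If $a\in q(\mathcal W)$, then some prime has an atom-injective match in $\mathcal W$ with answer $a$.*
3. *If all disjuncts are self-join-free, then every prime is isomorphic to a disjunct. A self-join-free pattern is its own only prime.*

*Proof.* (1) Let $r$ be prime, and let $h$ be a homomorphism from a disjunct to $r$. The image of $h$, with the head of $r$, is a pattern contained in $q$. Its inclusion in $r$ is atom-injective, so the image is all of $r$. Hence $r$ has at most $k$ atoms, over the relation names of $q$.

Suppose $r$ had a constant not occurring in $q$. Replacing it by a fresh variable would give a pattern contained in $q$. Mapping this variable back to the constant would be atom-injective but not an isomorphism. So $r$ uses only constants of $q$, which leaves finitely many possibilities.

(2) Consider the patterns $r\subseteq q$ with an atom-injective match in $\mathcal W$ whose answer is $a$. One exists, namely the image of a match of a disjunct, viewed as a pattern without variables. Choose $r$ with the fewest atoms and, subject to this, the most variables.

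Let $g:r'\to r$ be atom-injective, with $r'\subseteq q$. By composition, $r'$ is also a candidate. It therefore has at least as many atoms as $r$, and $g$ is bijective on atoms. It follows that every variable of $r$ is the image of a variable of $r'$. By the choice of $r$, the pattern $r'$ has at most as many variables as $r$. So $g$ is also a bijection between the variables, and $r$ is prime.

(3) A homomorphism from a self-join-free disjunct to a prime is atom-injective, and hence an isomorphism. At least one prime exists, by (2). □

**Proof of Theorem 3.2.**

▷ *Sufficiency.* Let $C=\lceil2k^2/\varepsilon\rceil$. Let the layers $X_1,\dots,X_C$ be independent subsets of $\mathcal G$, each containing every fact $e$ independently with probability $1-(1-\omega(e))^{1/C}$. Their union is distributed as $\mathcal W$, and we identify the two. Let $\mathcal I$ consist of all nonempty subsets of $[C]$ of size at most $k$, so that $|\mathcal I|\le C^k$.

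Fix a tuple $a$. Put a tuple of facts $(e_c)_{c\in I}$ in $H_I$ if there are

- a prime $r$ with $|I|$ atoms,
- an indexing $(\alpha_c)_{c\in I}$ of those atoms, and
- a match of $r$ with answer $a$ that sends each $\alpha_c$ to $e_c$.

The match need not be atom-injective. To perform the test $H_I[A]$, go through the primes and their indexings. For each, evaluate $r^\circ$, giving the atom $\alpha_c$ those facts of $A_c$ that have its original relation name. This takes $O(1)$ evaluations on at most $km$ facts, and performs the test for all $a$ at once.

Let $P$ be the probability defined in Appendix A. We claim that
$$(1-\varepsilon/4)\,\mathbb P_q(a)\le P\le\mathbb P_q(a).\tag{2}$$
The upper bound holds because primes are contained in $q$.

For the lower bound, condition on a world $\mathcal W$ with $a\in q(\mathcal W)$. By Lemma B.1, some prime has a match with answer $a$ whose atoms go to distinct facts $e_1,\dots,e_s$ of $\mathcal W$, with $s\le k$. Conditionally on $\mathcal W$, the sets $\{c:e_i\in X_c\}$ are independent and nonempty. Their distributions are invariant under permutations of $[C]$. Choosing a uniform element of each therefore gives $s$ independent uniform elements of $[C]$. They are distinct with probability at least $1-k^2/(2C)\ge1-\varepsilon/4$. In that case they form a set $I$ with $H_I[X]=1$. This proves (2).

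Apply Proposition A.1 with error $\varepsilon/2$ and $p_0=\omega_{\min}^k/2$. By (2), the result is within a factor $1\pm\varepsilon$ of $\mathbb P_q(a)$ with probability at least $3/4$. Here $J=O(\lambda)$ and $\kappa=k+1$, so the number of tests is
$$O\big(|\mathcal I|^{3\kappa}J^{k\kappa}\varepsilon^{-\kappa}\big)=O\big((\lambda/\varepsilon)^{O(k^2)}\big).$$
The values $F_I$ are computed for all $a$ by unions and differences of answer lists. Medians and finite precision are handled as in Theorem 3.1.

▷ *Necessity.* Let $r$ be a prime with $s$ atoms, and let $\mathcal D$ be an input for $r^\circ$. We build a graph $\mathcal G$ as follows. For each atom $\alpha=R(t_1,\dots,t_l)$ of $r$, consider the tuples $(d_1,\dots,d_l)$ of its relation in $\mathcal D$ that respect the constants and repeated variables of $\alpha$. For each, add the fact $R(d_1^*,\dots,d_l^*)$. Here $d_i^*=t_i$ if $t_i$ is a constant, and otherwise $d_i^*$ is the fresh entity $(t_i,d_i)$.

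Let $\pi$ send each pair $(t,d)$ to $t$, and fix all other entities. It sends each fact of $\mathcal G$ to the atom that produced it. Let $m'=|\mathcal G|\le m$. The case $m'<2$ is trivial, so assume $m'\ge2$. Give every fact the probability $\theta=1/(4m'^k)$.

Call a tuple $b$ a *candidate* if $\pi(b)$ is the head of $r$. A match $v\mapsto d_v$ of $r^\circ$ in $\mathcal D$ gives a match $v\mapsto(v,d_v)$ of $r$ in $\mathcal G$. Call the answers of these latter matches *good*. They are candidates, and removing their tags gives exactly $r^\circ(\mathcal D)$. Since $r\subseteq q$, every good $b$ satisfies $\mathbb P_q(b)\ge\theta^s$.

*Claim: if a candidate $b$ belongs to $q(\mathcal W)$ for some $\mathcal W\subseteq\mathcal G$ with $|\mathcal W|\le s$, then $b$ is good.*

View $\mathcal W$ as a pattern $r'$ with head $b$, whose variables are the pairs. Then $r'\subseteq q$, and $\pi$ is a homomorphism from $r'$ to $r$. Its image is also a pattern contained in $q$. Since $r$ is prime, this image is all of $r$. As $|\mathcal W|\le s$, the map $\pi$ is atom-injective, and hence an isomorphism. Its inverse has the form $v\mapsto(v,d_v)$, and sends each atom to a fact produced by that atom. So $v\mapsto d_v$ is a match of $r^\circ$ in $\mathcal D$, which proves the claim.

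Now let $b$ be a candidate that is not good. By the claim, every match of a disjunct with answer $b$ uses at least $s+1$ facts. It also uses at most $k$. There are at most $m'^k$ such sets of facts, so
$$\mathbb P_q(b)\le m'^k\theta^{s+1}=\theta^s/4 .$$
A $\frac12$-approximation is thus at least $\theta^s/2$ on good candidates, and at most $3\theta^s/8$ on the other candidates. Thresholding recovers $r^\circ(\mathcal D)$. □

## C Details of Proposition 3.3

Take a constant $c$ and the pattern
$$q(x)\leftarrow D(x,z)\wedge\bigwedge_{i=1}^k\big(D_i(z,y_i)\wedge R_i(y_i,c)\big),$$
in which only the $R_i$ are uncertain. Put $\eta=4k2^k\varepsilon\le1/2$ and $L=\lfloor t/\eta\rfloor$. For $l\in[L]$, give $R_i(l,c)$ the probability
$$p_l=\tfrac\eta2(1-\eta)^{l-1}.$$
Then $\sum_lp_l\le1/2$ and $\sum_{l'>l}p_{l'}\le p_l/\eta$. Since $1-\eta\ge4^{-\eta}$, we also have $p_L\ge\varepsilon4^{-t}$. We identify subsets of $R_i$ with subsets $A_i\subseteq[L]$.

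For $v\in[L]^k$, let $H^v$ consist of the tuples in $[L]^k$ obtained by increasing exactly one coordinate of $v$. For each $v$ and each $u\in H^v$, create an entity $z_{v,u}$ with the certain facts $D(v,z_{v,u})$ and $D_i(z_{v,u},u_i)$. Call the resulting graph $\mathcal G_0$. The entity $v$ is an answer on $(A_1,\dots,A_k)$ exactly when $H^v$ meets $\prod_iA_i$. Let $\mathcal G_v$ be the graph obtained in the same way after adding $v$ itself to $H^v$. All these graphs have $(t/\varepsilon)^{O(k)}$ facts, and they have the same uncertain facts.

**The probabilities differ.** Let $P$ and $P^+$ be the probabilities of the answer $v$ in $\mathcal G_0$ and $\mathcal G_v$, and let $\gamma=\prod_ip_{v_i}$. A union bound gives $P\le k\gamma/\eta$.

Suppose that, for every $i$, the largest element of $R_i$ in the world is $v_i$. Then $v$ is an answer in $\mathcal G_v$ but not in $\mathcal G_0$. This event has probability at least $2^{-k}\gamma$. So $P^+-P\ge2^{-k}\gamma$, which is positive and at least $4\varepsilon P$. It follows that $(1-\varepsilon)P^+>(1+\varepsilon)P$, and no output is correct for both graphs.

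**Few evaluations see the difference.** An evaluation distinguishes $\mathcal G_0$ from $\mathcal G_v$ only if $\prod_iA_i$ contains $v$ and misses $H^v$. This forces $v=(\max A_1,\dots,\max A_k)$. Each evaluation therefore distinguishes $\mathcal G_0$ from at most one $\mathcal G_v$.

Suppose a scheme makes at most $Q$ evaluations. For some $v$, its run on $\mathcal G_0$ makes an evaluation that distinguishes $\mathcal G_v$ with probability at most $Q/L^k$. Otherwise, with the same random choices, it gives the same output on both graphs. It is correct on each with probability at least $2/3$, so $Q\ge L^k/3=\Omega((t/\varepsilon)^k)$. □

## D Details of Proposition 4.1

Let $r(x)$ be a connected pattern with binary atoms, no constants, no loops, and at most $d$ variables. Write $\mathsf{end}:\mathsf{Unr}_d(r)\to r$ for the homomorphism sending a walk to its last variable. For each variable $v$, let $\hat v$ be a shortest walk from $x$ to $v$.

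**Lemma D.1.** *Suppose a homomorphism or match $h$ of $\mathsf{Unr}_d(r)$ sends all copies of each atom of $r$ to a single image. Then $f(v)=h(\hat v)$ is a homomorphism or match of $r$, with the same head image.*

*Proof.* The walk $\hat v$ has length less than $d$. So it is incident with a copy of every atom at $v$, in the same position as $v$. For an atom $R(v,v')$, the common image of its copies thus has first argument $h(\hat v)$ and second argument $h(\hat v')$. Finally, $\hat x$ is the root. □

**Proof of Proposition 4.1.** Let $q$ have $k$ atoms, and put $u=\mathsf{Unr}_d(q)$.

▷ *Exactness in the limit.* The pattern $u$ mentions all $k$ relations of $q$. If $a\in u(\mathcal W)$ and $|\mathcal W|\le k$, then $\mathcal W$ has exactly one fact for each of them. Lemma D.1 then gives $a\in q(\mathcal W)$. Hence
$$0\le\mathbb P_u(a)-\mathbb P_q(a)\le\Pr[\,|\mathcal W|>k\,]\le(\theta m)^{k+1}.$$
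Since $\mathbb P_q(a)\ge(\theta\omega_{\min})^k$, the ratio tends to 1.

▷ *No saving.* We prove a stronger statement. Call a connected constant-free pattern $r$ a *cover* of $q$ if it has a homomorphism to $q$ that maps the atoms at each variable bijectively onto the atoms at its image. We show that every cover $r$ with at most $d$ variables is prime for $u$.

Walks from the head of $q$ lift uniquely to $r$. So $u$ is isomorphic to $\mathsf{Unr}_d(r)$, and $r\subseteq u$. Each variable of $r$ meets at most one atom with a given relation name. Therefore $\mathsf{end}$ is the only homomorphism from $u$ to $r$.

Let $g:r'\to r$ be atom-injective with $r'\subseteq u$, and take a homomorphism $h:u\to r'$. Then $gh=\mathsf{end}$. As $g$ is atom-injective, $h$ sends all copies of an atom of $r$ to a single atom. Lemma D.1 gives a homomorphism $f:r\to r'$, and $gf$ is the identity.

For every atom $\alpha$ of $r'$ we now have $gfg(\alpha)=g(\alpha)$, and so $fg(\alpha)=\alpha$. Every variable occurs in an atom, so $fg$ is the identity too. Hence $g$ is an isomorphism, and $r$ is prime.

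Taking $r=q$ and applying (1) proves the claim.

▷ *Growth.* Fix a spanning tree of $q$. At least two atoms lie outside it. Give two of them the shifts $(1,0)$ and $(0,1)$ in $\mathbb Z_N^2$, and give all other atoms the shift $0$.

Define a pattern $r$ with variables $(v,y)$, for $v$ a variable of $q$ and $y\in\mathbb Z_N^2$, and with head $(x,0)$. For each atom $R(v,v')$ with shift $\sigma$, and each $y$, it has the atom $R((v,y),(v',y+\sigma))$.

Contracting each copy of the spanning tree leaves a graph on $\mathbb Z_N^2$ that contains the $N\times N$ grid. Thus $r$ is connected, has this grid as a minor, and is a cover of $q$. By the previous part, it is prime for $\mathsf{Unr}_d(q)$ as soon as $d$ is at least its number of variables. □
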